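# STOCHASTIC APPROXIMATION AND LARGE DEVIATIONS WITH UNBOUNDED QUEUES: EXACT ESCAPE RATES AND THE CRITICAL GAINS FOR w.p.1 CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Projected stochastic approximation is studied when the state dependent noise is the vector of queue lengths in a Markovian network with infinite buffers, and the update is asymptotically homogeneous of degree $p>0$ in the queue lengths. The network may have any number of nodes. It is assumed to satisfy a communication condition and to be stable uniformly over the constraint set, and the mean dynamics are assumed Lipschitz. For regularly decreasing gains $a_n$, a full sample path large deviation principle is proved. Its speed is $a_n^{-1/(1+p)}$ rather than $1/a_n$. The iterates follow the mean ODE except during rare busy periods, in which the parameter and the queues drive one another on a common time scale. This gives the exact exponent of the probability of ever leaving a ball in the domain of attraction of a stable point, for all but countably many radii. For monotone gains with $\inf na_n>0$, an interior globally stable point and a nondegenerate update, convergence holds w.p.1 if and only if $a_n(\log n)^{1+p}\to0$. Sufficiency is proved for general weakly continuous, uniquely ergodic noise under a geometric drift condition. For bounded updates depending on the current network event, the rate function is also found, and it can be strictly smaller than the action obtained by freezing the parameter.

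**Key Words:** Stochastic approximation, large deviations, state dependent noise, queueing networks, adaptive routing

**AMS #** 60F10, 62L20, 60K25, 93E35

## 1. INTRODUCTION

We determine the large deviations, and the slowest gains that give w.p.1 convergence, for the algorithm

$$X_{n+1}=\pi_G(X_n+a_nb_n)\tag{1.1}$$

when it is used to tune a queueing network. Here $G\subset R^r$ is compact and convex, and $\pi_G$ is the projection on $G$. The update $b_n$ depends on the parameter $X_n$ and on a noise state $\xi_n$, whose transitions depend in turn on $X_n$.

Dupuis and Kushner [1] proposed measuring the convergence of (1.1) by the probability of ever leaving a neighborhood of a stable point $\theta$ after step $N$. They bounded it by $\exp(-c/a_N)$, and deduced w.p.1 convergence for gains as slow as $o(1/\log n)$. Their motivating example is adaptive routing, with $\xi_n$ the buffer occupancies. However, their noise space is compact and their updates are bounded. Following Freidlin [2], they compute $c$ from the functional

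$$H(x,\alpha)=\limsup_n\frac1n\log E^x\exp\Big\langle\alpha,\sum_{k<n}b_k\Big\rangle,\tag{1.2}$$

in which the parameter is frozen at $x$.

With infinite buffers this method breaks down. Suppose that arrivals join queue 1 with probability $X_n$ and queue 2 otherwise, and that $b_n=\xi_n^2-\xi_n^1$. A run of $n$ arrivals at one queue has probability $e^{-O(n)}$ and contributes about $\pm n^2/2$ to the sum in (1.2). Hence $H(x,\alpha)=\infty$ for every $\alpha\ne0$.

We find the theory that takes its place. Let the update grow like $|\xi|^p$, with $p>0$, and put $R_n=a_n^{-1/(1+p)}$. A busy period of height and length of order $R_n$ moves the parameter by order one, while taking no time on the scale of the mean ODE. The parameter cannot be frozen during such a period, since its motion changes the statistics of the queues that are moving it.

Our main result, Theorem 4.1, is a sample path large deviation principle at speed $R_n$. Its paths consist of ODE arcs, which cost nothing, and coupled busy periods. From it we obtain

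$$\lim_N a_N^{1/(1+p)}\log\sup_{|x-\theta|\le\delta}P\{|X_n-\theta|\ge\rho\text{ for some }n\ge N\mid X_N=x,\ \xi_N=\xi\}=-S(\delta,\rho),\tag{1.3}$$

where $S(\delta,\rho)$ is the least cost of an escaping path. This holds for all but countably many radii $\rho$ of balls in the domain of attraction, for regular gains satisfying

$$a_n(\log n)^{1+p}\to0.\tag{1.4}$$

Let the gains be monotone with $\inf na_n>0$, let $\theta$ be interior and globally stable, and let the update be nondegenerate. Then (1.4) is also necessary and sufficient for w.p.1 convergence. For instance, with $a_n=(\log n)^{-3/2}$ the routing algorithm converges with probability zero, although these gains satisfy the condition of [1].

The networks are lattice Markov chains with the homogeneity and communication properties used by Dupuis and Ellis [16]. We require a Liapunov function common to all the parameter values under consideration. Parameters that overload the network are not treated when $p>0$.

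Two-sided large deviation results for state dependent noise were obtained by Dupuis [3] for constant gains, and by Hult, Lindhe, Nyquist and Wu [4] for decreasing gains. Both have speed of order $1/a_n$ and a frozen-parameter action. In [4] the next noise state must have exponential moments bounded uniformly in the present state, which excludes infinite buffers. The convergence theorems for unbounded state dependent noise in [5]–[7] require a power of the gains to be summable. An example in [9] shows that M/M/1 noise can make the second moments of the iterates diverge.

The closest sharp results concern time averages of one queue without feedback. Duffy and Meyn [10] found anomalous behavior of their upper tails. Blanchet, Glynn and Meyn [11] obtained the speed $\sqrt n$ for the M/M/1 queue. Bazhba, Blanchet, Rhee and Zwart [12] proved a sample path principle at speed $n^{1/(1+p)}$ for a reflected random walk on the half line. The same exponent occurs in the concentration bounds of [13]. So neither the exponent nor the dominance of a few large contributions, which goes back to Nagaev [14], is new here. Paths with jumps also arise, at polynomial probabilities, for heavy tailed recursions [15].

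To our knowledge, what is new is the principle for the coupled system, its validity for networks, and the threshold (1.4). Even the case without feedback, Theorem 5.2, appears to be new for networks.

The assumptions and examples are in Section 2. Section 3 proves convergence under (1.4) for general Markov noise. Section 4 contains the large deviation principle, (1.3), and the necessity of (1.4). Section 5 treats censored updates, time averages and bounded updates. A local estimate for the network is proved in the Appendix.

## 2. THE MODEL AND BASIC ASSUMPTIONS

Given the past $\mathcal F_n$, the law of $(b_n,\xi_{n+1})$ depends only on $(X_n,\xi_n)$. When $(X_n,\xi_n)=(x,\xi)$, let $P^x(\xi,\cdot)$ be the law of $\xi_{n+1}$ and $b(x,\xi)$ the mean of $b_n$. The initial state is nonrandom. We write $P_N,E_N$ for conditioning on $\mathcal F_N$. The letters $c,C$ denote positive constants that may change from line to line.

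**A2.1.** *The noise space $M$ is Polish. In $(x,\xi)$, the function $b$ is continuous and $P^x(\xi,\cdot)$ is weakly continuous. Each $P^x$ has exactly one invariant probability $\mu^x$.*

**A2.2.** *There are a continuous $U:M\to[1,\infty)$ with compact sublevel sets and constants $c_0\in(0,\frac12)$, $C_0$, $p\ge0$ such that*

$$P^xe^U\le(1-2c_0)e^U+C_0\quad\text{for all }x\in G,\tag{2.1}$$

*and $|b_n|\le C_0U_n^p$, where $U_n=U(\xi_n)$.*

By (2.1), $\sup_x\mu^x(e^U)<\infty$. Put $\bar b(x)=\int b(x,\xi)\mu^x(d\xi)$.

**A2.3.** *The function $\bar b$ is Lipschitz on $G$.*

With $N_G$ the normal cone of $G$, the mean ODE is

$$\dot x\in\bar b(x)-N_G(x).\tag{2.2}$$

Its flow is denoted by $\Phi_t$. We use the standard facts about such equations with a bounded right side, Lipschitz in $x$ and measurable in time (cf. [8]). Solutions are unique, Gronwall estimates hold, and the projected Euler scheme converges uniformly. Throughout, $\theta$ denotes an asymptotically stable point of (2.2), $\Lambda$ its domain of attraction, and $B_\rho=\{x\in G:|x-\theta|\le\rho\}$.

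**A2.4.** (a) *The gains are nonincreasing, $a_n\to0$, and $\inf_{n\ge1}na_n>0$.* (b) *$a_{n+1}^{-1}-a_n^{-1}\to\kappa\in[0,\infty)$.*

Put $t_n=\sum_{k<n}a_k$, $N_T=\max\{n:t_n\le t_N+T\}$ and $R_n=a_n^{-1/(1+p)}$. Part (a) gives $N_T\le C_TN$. Part (b) gives $a_{N_t}/a_N\to e^{-\kappa t}$, locally uniformly in $t$. For $a_n=c/n$ we have $\kappa=1/c$. For $n^{-\gamma}$ with $0<\gamma<1$, and for negative powers of $\log n$, we have $\kappa=0$.

**Network noise.** Let $M=Z_+^d$. Let $\mathcal E$ be a finite set of events, each with a displacement $v_e\in Z^d$. At step $n$ an event $e_n$ is drawn with probabilities $\nu_e(X_n,\xi_n)$, and $\xi_{n+1}=\xi_n+v_{e_n}$.

Fix finitely many linear forms with integer coefficients, including the coordinates. A *facet* is a nonempty subset of $R_+^d$ obtained by prescribing the sign ($+$, $0$ or $-$) of every form. Let $F(q)$ be the facet containing $q$.

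**A2.5.** (i) *For some $K$, the probabilities $\nu_e(x,\xi)$ depend on $\xi$ only through the values of the forms truncated to $[-K,K]$.*

(ii) *Each $\nu_e(\cdot,\xi)$ is continuous, and is either identically zero or strictly positive on $G$.*

(iii) *Any state $\xi'$ can be reached from any $\xi$, with positive probability, in at most $C|\xi-\xi'|$ steps.*

**A2.6.** *Inequality (2.1) holds for some $U\ge1$ with $c|\xi|\le U(\xi)\le C(1+|\xi|)$.*

**A2.7.** *We have $b_n=b_{e_n}(X_n,\xi_n)$, with $b_e$ continuous in $x$. For some $p>0$, uniformly in $x$,*

$$b_e(x,\xi)=g_e(x,\xi)+o(|\xi|^p)\quad\text{as }|\xi|\to\infty.$$

*Here $g_e$ is continuous on $G\times R_+^d$, is homogeneous of degree $p$ in its second argument, and satisfies $|g_e(x,q)-g_e(y,q)|\le C|x-y||q|^p$.*

Assumptions A2.5–A2.7 imply A2.1 and A2.2. By A2.5 the nonzero probabilities have a lower bound $\nu_*>0$. There is also a bounded modulus $\omega$, with $\omega(0+)=0$, such that

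$$\nu_e(x,\xi)\le e^{\omega(|x-y|)}\nu_e(y,\xi).\tag{2.3}$$

**Example 1.** Consider a uniformized open Jackson network in which every node can be reached from outside and every customer can leave. Let each rate be identically zero, or continuous and positive in $x$. One customer can be added at, or removed from, any node in at most $d$ steps. So A2.5 holds.

Let $Q$ be the routing matrix at a stable parameter value. Define the row vectors $w=\xi(I-Q)^{-1}$ and $y=\mathbf 1(I-Q)^{-1}$. If $\xi^i>0$, the drift of $w_i$ is the traffic rate minus the service rate at node $i$, which is negative. If $\xi^i=0$, then $w_i=(wQ)_i$, so that

$$w_i/y_i\le(1-1/y_i)\max_jw_j/y_j.$$

Hence, for small $\epsilon$, the function $U=1+\log\sum_i\exp(\epsilon w_i/y_i)$ satisfies A2.6 near that parameter value (cf. [19]). If only arrival and service rates depend on $x$, it works on any compact set of stable values.

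Any update that is polynomial in $\xi$ of degree $p\ge1$, with coefficients depending on $e$ and Lipschitz in $x$, satisfies A2.7. Temporal difference learning with polynomial features is of this type.

**Example 2.** In the routing problem, let the arrival probabilities be $\lambda x$ and $\lambda(1-x)$, and the service probabilities $\mu_1$ and $\mu_2$. Let $G\subset(0,1)$ be a compact interval on which both queues are stable, with $\theta=\mu_1/(\mu_1+\mu_2)$ in its interior. For $b_n=\xi^2_n-\xi^1_n$, the function $\bar b$ is smooth, strictly decreasing, and zero at $\theta$. Thus A2.3 and A2.5–A2.7 hold with $p=1$, and $\Lambda=G$.

**The L-functional.** Given a facet $F$, choose $w\in F\cap Z^d$. The *local walk* of $F$ lives on those $\xi\in Z^d$ for which $\xi+jw\in Z_+^d$ when $j$ is large. Its event probabilities are $\lim_j\nu_e(x,\xi+jw)$. Let $P^{x,F}$ be its law started from $0$, and let $Z_n\in R^{\mathcal E}$ count the events of each type in the first $n$ steps. For a probability vector $\beta$ on $\mathcal E$, put

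$$L(x,F,\beta)=-\lim_{\epsilon\to0}\limsup_n\frac1n\log P^{x,F}\{|Z_n-n\beta|\le\epsilon n\}.\tag{2.4}$$

This is lower semicontinuous in $(x,\beta)$, by (2.3). On a facet of dimension $d$ the events are i.i.d., and $L$ is the relative entropy $\sum_e\beta_e\log(\beta_e/\nu_e)$. On the other facets it is a local rate of the kind studied in [16], [17].

A *fluid path* of duration $\sigma$ is a Lipschitz map $z:[0,\sigma]\to R^{\mathcal E}$ such that $z(0)=0$, $\dot z$ is a probability vector a.e., and $q=\sum_ez_ev_e$ stays in $R_+^d$. It is *complete* if $q(\sigma)=0$. For continuous $\psi:[0,\sigma]\to G$, define

$$I(\psi,z)=\int_0^\sigma L\big(\psi(s),F(q(s)),\dot z(s)\big)\,ds.$$

We say that $\psi$ is *driven by* $z$ if

$$\dot\psi\in\sum_eg_e(\psi,q)\dot z_e-N_G(\psi).\tag{2.5}$$

We abbreviate $\sum_eg_e\,dz_e$ to $g\,dz$.

**The action functional.** A *plan* $\Pi$ from $x$ on $[0,T]$ is a finite list of times $0\le\tau_1\le\dots\le\tau_j\le T$ and fluid paths $z_1,\dots,z_j$. The paths are complete, except that $z_j$ need not be when $\tau_j=T$.

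The plan traces a curve $\gamma_\Pi$ in $[0,T]\times G$, starting at $(0,x)$. Between the times $\tau_i$ it follows (2.2). At $\tau_i$ the time coordinate stops while the parameter runs through the solution $\psi_i$ of (2.5) driven by $z_i$. The cost of the plan is

$$S(\Pi)=\sum_ie^{\kappa\tau_i/(1+p)}I(\psi_i,z_i).\tag{2.6}$$

Curves are compared in the Fréchet metric $D$. This is the infimum of the uniform distance over increasing reparametrizations, with curves at distance zero identified. The rate function is

$$\bar S_x(\gamma)=\lim_{\epsilon\to0}\inf\{S(\Pi):\Pi\text{ a plan from }x,\ D(\gamma_\Pi,\gamma)<\epsilon\}.\tag{2.7}$$

## 3. THE CONVERGENCE THEOREM

No network structure is used in this section. The main estimate is part (iii) of the first lemma, which controls the time spent above all levels at once.

**Lemma 3.1.** *Assume (2.1) and nonincreasing gains. The parameter may be any adapted $G$-valued sequence.*

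(i) $E_Ne^{U_n}\le(1-2c_0)^{n-N}e^{U_N}+C$ *for* $n\ge N$.

(ii) *For $u\ge0$ and $n\ge N$, put*

$$Y_u=a_N^{-1}\sum_{k=N}^{n-1}a_k\big(c_01_{\{U_k>u\}}-C_0e^{-u}\big).$$

*Then $E_Ne^{Y_u}\le2e^{U_N}$.*

(iii) *Given $T$ and $\eta>0$, for all large $u_0$ and all $h\ge u_0$,*

$$P_N\Big\{\sum_{k=N}^{N_T-1}a_k(U_k\wedge h)^p1_{\{U_k>u_0\}}>\eta\Big\}\le2e^{U_N}\exp\Big(-\frac{c_0\eta}{2a_Nh^p}\Big).$$

**Proof.** (i) Iterate (2.1).

(ii) Let $W=1+e^{U-u}$. Since $e^{U-u}\ge W/2$ where $U>u$, (2.1) gives

$$P^xW\le W\exp\big(C_0e^{-u}-c_01_{\{U>u\}}\big).$$

Put $\beta_k=a_k/a_N$. Since $W\ge1$ and $\beta_{k+1}\le\beta_k\le1$, Jensen's inequality gives

$$E_kW(\xi_{k+1})^{\beta_{k+1}}\le(E_kW(\xi_{k+1}))^{\beta_k}.$$

So $W(\xi_n)^{\beta_n}e^{Y_u}$ is a supermartingale in $n$. Its initial value is at most $2e^{U_N}$.

(iii) Take $n=N_T$. Let $m$ be the probability on $[u_0,h]$ with $m[u_0,u]=(u/h)^p$. By (ii) and convexity, $E_N\exp\int Y_u\,m(du)\le2e^{U_N}$. Moreover

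$$\int1_{\{U>u\}}\,m(du)=h^{-p}(U\wedge h)^p1_{\{U>u_0\}},$$

$$\int e^{-u}m(du)\le h^{-p}\Big(u_0^pe^{-u_0}+\int_{u_0}^\infty e^{-u}\,d(u^p)\Big).$$

Take $u_0$ so large that $C_0T$ times the last bracket is at most $c_0\eta/2$, and apply Markov's inequality. □

**Lemma 3.2.** *Assume A2.1, A2.2 and nonincreasing gains. Given $T$ and $\eta>0$, there are $c_1>0$, $C$ and $h_0\ge1$ with the following property. If $a_N$ is small enough, then for any numbers $h_0\le h_k\le h$,*

$$P_N\Big\{\max_{N\le n\le N_T}\Big|\sum_{k=N}^{n-1}a_k\big(b_k1_{\{U_k\le h_k\}}-\bar b(X_k)\big)\Big|>\eta\Big\}\le Ce^{U_N}\exp\Big(-\frac{c_1}{a_Nh^p}\Big).\tag{3.1}$$

**Proof.** Call an event negligible if its probability has a bound of the form in (3.1). Given any $\eta'>0$, each of the following quantities is at most $\eta'$ off a negligible event:

(a) the partial sums of $a_k$ times bounded martingale differences, by Azuma's inequality and $\sum a_k^2\le Ta_N$;

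(b) the sum $\sum a_k1_{\{U_k>u\}}$ for large $u$, by Lemma 3.1(ii).

We split the sum in (3.1) into a fixed number of pieces and make each one small.

*Truncation.* Let $\chi:M\to[0,1]$ be continuous, equal to 1 on $\{U\le u_0\}$ and to 0 on $\{U\ge u_0+1\}$. Put $h_0=u_0+1$, $f=b\chi$ and $\bar f(x)=\mu^x(f(x,\cdot))$. Then

$$|b_k1_{\{U_k\le h_k\}}-b_k\chi(\xi_k)|\le C_0(U_k\wedge h)^p1_{\{U_k>u_0\}}.$$

For large $u_0$, Lemma 3.1(iii) controls this difference, and $\bar f-\bar b$ is uniformly small. Fact (a) controls $b_k\chi(\xi_k)-f(X_k,\xi_k)$. It remains to treat $f(X_k,\xi_k)-\bar f(X_k)$.

*Averaging.* Let $f_l=l^{-1}\sum_{i<l}(P^x)^if$, where $P^x$ acts on the second variable. Then $f_l\to\bar f$ uniformly on each set $G\times\{U\le u\}$.

To see this, let $x_l\to x$ and let the initial states lie in $\{U\le u\}$. The corresponding Cesàro averages of the transition laws are tight, by Lemma 3.1(i). By A2.1, every limit of them is invariant for $P^x$, and so equals $\mu^x$. The same argument gives $\mu^{x_l}\to\mu^x$.

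Choosing $u$ by (b), and then $l$, makes the contribution of $f_l-\bar f$ small.

*The remainder.* We have $f-f_l=\varphi-P^x\varphi$, where $\varphi=l^{-1}\sum_{i<l}\sum_{j<i}(P^x)^jf$ is bounded and continuous. At $(X_k,\xi_k)$ this difference equals

$$\begin{aligned}&[\varphi(X_k,\xi_k)-\varphi(X_{k+1},\xi_{k+1})]+[\varphi(X_{k+1},\xi_{k+1})-\varphi(X_k,\xi_{k+1})]\\&\qquad+[\varphi(X_k,\xi_{k+1})-P^{X_k}\varphi(X_k,\xi_k)].\end{aligned}$$

The first bracket contributes $O(a_N)$, by summation by parts. The third is covered by (a). For the second, use (b) to choose $u'$ so that the steps with $U_k\vee U_{k+1}>u'$ contribute little; the shift of index costs $O(a_N)$. At the other steps $|X_{k+1}-X_k|=O(a_N)$, and $\varphi$ is uniformly continuous on $G\times\{U\le u'\}$. □

**Lemma 3.3.** *Let $x_0,y_0\in G$ and*

$$x_{k+1}=\pi_G(x_k+f_k(x_k)+\zeta_k),\qquad y_{k+1}=\pi_G(y_k+f_k(y_k)).$$

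*Suppose that $|\zeta_k|$, $\sup|f_k|$ and the Lipschitz constant of $f_k$ are at most $w_k$, where $\sum w_k\le H$. Then*

$$\max_n|x_n-y_n|^2\le C_H\Big(|x_0-y_0|^2+\max_n\Big|\sum_{k<n}\zeta_k\Big|+\max_kw_k\Big).$$

**Proof.** Let $d_k=x_k-y_k$. Since $\pi_G$ is nonexpansive,

$$|d_{k+1}|^2\le(1+2w_k)|d_k|^2+2\langle d_k,\zeta_k\rangle+9w_k^2.$$

Also $|d_{k+1}-d_k|\le3w_k$. Summation by parts therefore bounds the partial sums of $\langle d_k,\zeta_k\rangle$ by $(\operatorname{diam}G+3H)\max_n|\sum_{k<n}\zeta_k|$. Sum over $k$ and use Gronwall's inequality. □

**Theorem 3.1.** *Assume A2.1–A2.3, A2.4(a) and (1.4). For all $T,\epsilon>0$ there is $c>0$ such that, for large $N$,*

$$P\Big\{\max_{N\le n\le N_T}|X_n-\Phi_{t_n-t_N}X_N|>\epsilon\Big\}\le e^{-cR_N}.\tag{3.2}$$

*Moreover, $X_n\to\theta$ w.p.1 on the event that some compact subset of $\Lambda$ is visited infinitely often.*

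**Proof.** By Lemma 3.1(i), $\sup_nEe^{U_n}<\infty$. Take $h_k=h=R_N$, so that $a_Nh^p=1/R_N$. Lemmas 3.1 and 3.2 show that, off an event of probability at most $CNe^{-R_N}+Ce^{-cR_N}$, the following hold on $N\le k<N_T$:

- $U_k\le h$;
- $\sum a_kU_k^p$ is bounded by a constant depending only on $T$;
- the partial sums of $\zeta_k=a_k(b_k-\bar b(X_k))$ are at most $\eta$.

Apply Lemma 3.3 with $f_k=a_k\bar b$ and $w_k=Ca_kU_k^p\le C/R_N$. For small $\eta$ this gives (3.2), because $R_N/\log N\to\infty$.

The bounds (3.2) are summable. So w.p.1 the maximum in (3.2) tends to zero, for every $T$.

Given $\rho>0$, choose $\delta<\rho$ so that $B_\delta\subset\Lambda$ and solutions from $B_\delta$ stay in $B_{\rho/2}$. Choose $T$ so that $\Phi_T$ maps both $B_\delta$ and the given compact set into $B_{\delta/2}$. After a late enough visit to the compact set, each successive block $[N,N_T]$ ends in $B_\delta$. All these blocks but the first stay in $B_\rho$. □

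## 4. EXACT RATES FOR NETWORK NOISE

For continuous $\psi$ and large $R$, let $P^\psi$ be the law of the network when the parameter at step $k$ is $\psi(k/R)$. Put $Z^R(s)=Z_{\lfloor Rs\rfloor}/R$, and let $\|\cdot\|$ be the supremum norm on $[0,\sigma]$. The next lemma is proved in the Appendix.

**Lemma 4.1.** *Assume A2.5. Let $z$ be a fluid path, and let the initial states be $o(R)$. Then*

$$\lim_{\epsilon\to0}\limsup_RR^{-1}\log P^\psi\{\|Z^R-z\|\le\epsilon\}\le-I(\psi,z).$$

*For each $\epsilon>0$, the corresponding lower limit in $R$ is at least $-I(\psi,z)$.*

Since the initial states are arbitrary, the bounds are uniform over states of norm at most $C\sqrt R$.

Under A2.6 and A2.7, the cost of a fluid path controls how far it moves the parameter. Let $\sigma_b$ be the measure of $\{s:q(s)\ne0\}$. Fix $u$ and $\eta$. For small $\epsilon$ and large $R$, the tube $\{\|Z^R-z\|\le\epsilon\}$ forces $U_k>u$ during at least $(\sigma_b-\eta)R$ steps. Lemma 3.1(ii) with constant gains, together with the lower bound in Lemma 4.1, gives

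$$I(\psi,z)\ge c_0(\sigma_b-\eta)-C_0e^{-u}\sigma.$$

Hence $\sigma_b\le I(\psi,z)/c_0$. Now $|q|\le C\sigma_b$ and $g_e(x,0)=0$. So when $\psi$ is driven by $z$,

$$\operatorname{length}(\psi)\le C\,I(\psi,z)^{1+p}.\tag{4.1}$$

Fix $T$, and let $\Gamma^N$ be the polygon through the points $(t_n-t_N,X_n)$, $N\le n\le N_T$.

**Theorem 4.1.** *Assume A2.3–A2.7. Start (1.1) at step $N$ from nonrandom states with $X_N\to x$ and $U_N\le\sqrt{R_N}$. Then $\bar S_x$ has compact level sets, and for open $\mathcal O$ and closed $\mathcal C$,*

$$\liminf_NR_N^{-1}\log P\{\Gamma^N\in\mathcal O\}\ge-\inf_{\mathcal O}\bar S_x,$$

$$\limsup_NR_N^{-1}\log P\{\Gamma^N\in\mathcal C\}\le-\inf_{\mathcal C}\bar S_x.$$

*The same holds, with $\kappa=0$, for constant gains $a_n\equiv a$ as $a\to0$.*

The two cases have the same proof. We first show that a path of the network which follows a plan carries the parameter along with it. Write $R=R_N$.

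A *placement* of a plan with durations $\sigma_i$ is a choice, for each $N$ in a subsequence, of disjoint ordered windows $[k_i,k_i')\subset[N,N_T)$ such that

$$t_{k_i}-t_N\to\tau_i,\qquad(k_i'-k_i)/R_{k_i}\to\sigma_i.$$

Then $R_{k_i}/R\to e^{\kappa\tau_i/(1+p)}$. A window takes ODE time $O(R^{-p})$, so $a_k/a_{k_i}\to1$ uniformly in it. Let $Z_i^N$ be the event counts in window $i$, with time and space scaled by $R_{k_i}$. Discrepancies of $o(R)$ steps in the window lengths affect none of the estimates.

Put $h=\vartheta R$, with $\vartheta>0$ small. Let $H_1=u_0^pT+1$, where $u_0$ comes from Lemma 3.1(iii) with $\eta=1$. Define two events:

- $\mathcal A_N$: the maximum in (3.1), with $h_k=h$, is at most $\eta$, and $\sum_{k=N}^{N_T-1}a_k(U_k\wedge h)^p\le H_1$.
- $\mathcal B_N$: $U_k\le h$ at all steps outside the windows, and for each $i$, $U_{k_i}\le\sqrt R$ and $\|Z_i^N-z_i\|\le\epsilon$.

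Since $a_Nh^p=\vartheta^p/R$, Lemmas 3.1 and 3.2 give

$$P(\mathcal A_N^c)\le C\exp\big(\sqrt R-c(\eta)\vartheta^{-p}R\big).\tag{4.2}$$

Because $p>0$, the coefficient of $R$ can be made as large as we wish by decreasing $\vartheta$.

**Lemma 4.2.** *Given $H$ and $\epsilon_0>0$, there are $\eta,\vartheta_0>0$ with the following property. Take any placed plan from $x$ with $\sum\sigma_i\le H$, and any $\vartheta\le\vartheta_0$. If $\epsilon$ is small enough and $N$ is large enough, then on $\mathcal A_N\cap\mathcal B_N$ we have $D(\Gamma^N,\gamma_\Pi)\le\epsilon_0$, and*

$$\big|X_k-\psi_i\big((k-k_i)/R_{k_i}\big)\big|\le\epsilon_0\quad\text{in window }i.$$

**Proof.** Outside the windows let $f_k=a_k\bar b$. In window $i$ let

$$f_k(y)=\int_{(k-k_i)/R_{k_i}}^{(k+1-k_i)/R_{k_i}}g(y,q_i)\,dz_i.$$

The recursion $y_k$ of Lemma 3.3, started from $x$, is then an Euler scheme for the plan, and converges to it. Put $\zeta_k=a_kb_k-f_k(X_k)$.

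In window $i$, bounded displacements give $|\xi_k|\le C(H+1)R_{k_i}$. We may therefore take $w_k=C_H/R_{k_i}$ there, and $w_k=Ca_kU_k^p$ outside the windows. Then $\max w_k\to0$, and $\sum w_k$ has a bound depending only on $H$ and $H_1$. It remains to bound the partial sums of $\zeta_k$.

The sum over steps outside the windows is the sum in (3.1) with its window terms removed. Those terms total at most $CHRa_Nh^p=CH\vartheta^p$. So this part is at most $\eta+CH\vartheta^p$.

In window $i$, A2.7 gives

$$a_kb_k=R_{k_i}^{-1}\big[g_{e_k}(X_k,\xi_k/R_{k_i})+o(1)\big],$$

and $\xi_k/R_{k_i}$ is within $C\epsilon+o(1)$ of $q_i$. Up to an error that vanishes as $N\to\infty$ and then $\epsilon\to0$, the partial sums of $\zeta_k$ in the window are integrals of $g(X,q_i)$ against $d(Z_i^N-z_i)$.

In the scaled time $X$ has Lipschitz constant $C_H$, so the integrand has a modulus of continuity independent of $N$. Approximate it by a step function with a fixed number of steps. The integrator has bounded variation and supremum at most $\epsilon$, so the integrals also vanish in this limit.

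Now apply Lemma 3.3. □

**Proof of Theorem 4.1.** By (4.1), plans of bounded cost have curves of bounded length. Such curves form a relatively compact set, by the Arzelà–Ascoli theorem. The function (2.7) is lower semicontinuous, so its level sets are compact.

For a placed plan, let $\tilde P$ be the law under which the events in window $i$ are drawn with parameter $\psi_i((k-k_i)/R_{k_i})$ in place of $X_k$. Everything else is unchanged. If $\sum\sigma_i\le H$, the windows contain at most $CHR$ steps. By (2.3) and Lemma 4.2,

$$\Big|\log\frac{dP}{d\tilde P}\Big|\le\begin{cases}CHR&\text{everywhere},\\ CH\omega(\epsilon_0)R&\text{on }\mathcal A_N\cap\mathcal B_N.\end{cases}\tag{4.3}$$

(i) *Lower bound.* Fix a plan of finite cost, and put $H=1+\sum\sigma_i$. Place the plan so that each window is preceded by a gap of at least $R^{1+p/2}$ steps. This is possible, since that many steps take ODE time $o(1)$. If the last path is incomplete, let its window end at $N_T$.

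Given $\epsilon_0$, choose $\eta$ by Lemma 4.2. By (4.2) and (4.3) we can then choose $\vartheta\le\vartheta_0$ so that

$$\tilde P(\mathcal A_N^c)\le e^{-(S(\Pi)+1)R}.$$

Finally, take $\epsilon$ so small that Lemma 4.2 applies and the tube about each complete path ends with $U\le h/2$.

Consider a gap that begins with $U\le h/2$. By Lemma 3.1(i), the probability that $U$ exceeds $h$ in it is at most $CR^{1+p}e^{-h/2}$. If a window follows, the mean of $e^U$ at the start of that window is bounded. So the requirements of $\mathcal B_N$ in the gap, including $U_{k_i}\le\sqrt R$, hold with conditional probability tending to one.

Applying Lemma 4.1 in each window gives

$$\tilde P(\mathcal A_N\cap\mathcal B_N)\ge e^{-(S(\Pi)+o(1))R}.$$

By (4.3) and Lemma 4.2,

$$\liminf_NR^{-1}\log P\{D(\Gamma^N,\gamma_\Pi)\le\epsilon_0\}\ge-S(\Pi)-CH\omega(\epsilon_0).$$

Let $\epsilon_0\to0$ and use (2.7).

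(ii) *Upper bound.* Fix $A<\infty$. Apply Lemma 3.1(ii) with $u=\sqrt R$, noting that $a_k/a_N$ is bounded below for $k\le N_T$. We obtain $H=H(A)$ such that, off an event of probability at most $e^{-AR}$,

$$\#\{N\le k<N_T:U_k>\sqrt R\}\le(H-1)R.\tag{4.4}$$

Given $\epsilon_0$, choose $\eta$ and $\vartheta$ so that Lemma 4.2 applies and $P(\mathcal A_N^c)\le e^{-AR}$. Let $\Omega_N$ be the intersection of (4.4), $\mathcal A_N$ and $\{\Gamma^N\in\mathcal C\}$.

On $\Omega_N$, consider the maximal runs of indices with $U_k>\sqrt R$ during which $U$ exceeds $h$. Make each such run a window, starting one step before the run. A window has at least $c\vartheta R$ steps, so the number of windows is bounded. There are thus only polynomially many, in $R$, possible lists of windows.

Restrict $\Omega_N$ to its most probable list. This does not change its exponential order. Pass to a subsequence that realizes the upper limit, and along which the number of windows, their times $\tau_i$ and their scaled lengths $\sigma_i$ converge. Then $\sum\sigma_i\le H$.

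Every limit point of the realized counts $(Z_i^N)_i$ is a tuple of fluid paths. These paths are complete, except possibly the last one when $\tau_j=T$. The tuples of this kind with durations $\sigma_i$ form a compact set. Each of them defines a plan $\Pi$ from $x$, placed by our windows.

For each such plan, Lemma 4.1 and successive conditioning give an $\epsilon>0$, small enough for Lemma 4.2, such that

$$\limsup_NR^{-1}\log\tilde P(\mathcal B_N)\le-(S(\Pi)\wedge A)+\epsilon_0.$$

Finitely many of the corresponding events $\mathcal B_N$ cover the restricted $\Omega_N$ for large $N$. If one of them meets it for infinitely many $N$, then $D(\gamma_\Pi,\mathcal C)\le\epsilon_0$, by Lemma 4.2. Using (4.3), we get

$$\limsup_NR^{-1}\log P\{\Gamma^N\in\mathcal C\}\le-\Big(A\wedge\inf_{D(\gamma_\Pi,\mathcal C)\le\epsilon_0}S(\Pi)\Big)+\epsilon_0+CH\omega(\epsilon_0).$$

Let $\epsilon_0\to0$; the constant $H$ does not depend on it. Curves of plans with cost at most $A$ are relatively compact, so the bracket has limit at least $A\wedge\inf_{\mathcal C}\bar S_x$. Finally let $A\to\infty$. □

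For $0<\delta<\rho$, let $S(\delta,\rho)$ be the infimum of $S(\Pi)$ over all horizons and all plans that start in $B_\delta$ and reach distance at least $\rho$ from $\theta$. It is nondecreasing in $\rho$. Fix a state $\xi$, and let $Q_N$ be the supremum of probabilities in (1.3).

**Theorem 4.2.** *Assume A2.3–A2.7, (1.4) and $B_\rho\subset\Lambda$. Then*

$$-S(\delta,\rho+)\le\liminf_NR_N^{-1}\log Q_N\le\limsup_NR_N^{-1}\log Q_N\le-S(\delta,\rho-).$$

*Hence, for each $\delta$, (1.3) holds for all but countably many such $\rho$. For fixed $\rho$ and small $\delta$, we have $S(\delta,\rho-)>0$.*

**Proof.** The curves that reach a distance greater than $\rho$ form an open set. So the lower bound follows from Theorem 4.1.

By (4.1) and Gronwall's inequality, a part of a plan with ODE time $T_0$ and cost $s$ deviates from the solution of (2.2) by at most

$$Ce^{CT_0}s^{1+p}.\tag{4.5}$$

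Choose $\delta$ so that solutions from $B_\delta$ stay in $B_{\rho/3}$, and $T_0$ so that they are in $B_{\delta/2}$ at time $T_0$. By (4.5), applied on successive intervals, a plan from $B_\delta$ of small enough cost never leaves $B_{\rho/2}$. This proves the last assertion.

For the upper bound, fix $0<s<S(\delta,\rho-)$. Choose $\delta<\rho'<\rho<\rho''$ with $S(\delta,\rho')>s$ and $B_{\rho''}\subset\Lambda$. Choose $T_0$ with $\Phi_{T_0}B_{\rho''}\subset B_{\delta/2}$, and put $T=JT_0+1$.

Suppose that a plan of cost at most $s+1$ stays in $B_{\rho''}$ until time $T-1$. In one of its first $J$ intervals of length $T_0$ it spends at most $(s+1)/J$. If $J$ is large, (4.5) shows that it is in $B_\delta$ at the end of that interval. If it later reaches distance $\rho'$, its cost is at least $S(\delta,\rho')$, because the weights in (2.6) are nondecreasing in time.

Let $\mathcal D_k$ be the event that $U_k\le\sqrt{R_k}$ and that the first $n\ge k$ with $|X_n-\theta|\ge\rho$ has $T<t_n-t_k\le T+3$. The preceding paragraph and Theorem 4.1 give

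$$P_k(\mathcal D_k)\le e^{-sR_k}$$

for large $k$. The bound is uniform in the state at step $k$: otherwise, extract a subsequence along which $X_k$ converges and apply Theorem 4.1 to it. In the same way, escape from $B_\delta$ before time $t_N+T+3$ has probability at most $e^{-sR_N}$.

Suppose that escape occurs later and that no $\mathcal D_k$ with $k\ge N$ occurs. Then for some $k\ge N$ we have $U_j>\sqrt{R_k}$ whenever $t_k\le t_j\le t_k+2$. By Lemma 3.1(i) and (ii), for each large $k$ this has probability at most $Ce^{-c/a_k}\le e^{-sR_k}$. Therefore, for $0<\eta<s$,

$$Q_N\le3\sum_{k\ge N}e^{-sR_k}\le3e^{-(s-\eta)R_N}\sum_ke^{-\eta R_k}.$$

The last sum is finite by (1.4). □

Call the update *nondegenerate* at $\theta$ if there is a fluid path with

$$I(\theta,z)<\infty,\qquad\int_0^\sigma g(\theta,q)\,dz\ne0.\tag{4.6}$$

**Remark.** Every $q^*\in R_+^d$ is the end point of a fluid path of finite action. Indeed, take a limit point of the strings given by A2.5(iii) from $0$ to a lattice point nearest $Rq^*$. These strings have probability at least $e^{-CR}$, so the upper bound in Lemma 4.1 makes the action finite. It follows that (4.6) holds whenever $g_e(\theta,\cdot)$ is independent of $e$ and not identically zero, as in Example 2.

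**Theorem 4.3.** *Assume A2.3, A2.4(a) and A2.5–A2.7. Let $\theta$ be interior to $G$, let $\Lambda=G$, and assume (4.6). Then $P\{X_n\to\theta\}$ equals 1 if (1.4) holds, and equals 0 otherwise.*

**Proof.** The first case is Theorem 3.1. If (1.4) fails, there are a constant $A$ and infinitely many $n$ such that $R_k\le A\log n$ for all $k\le n$. We consider only these $n$.

Facets are cones, so replacing $z$ by $\lambda z(\cdot/\lambda)$ preserves (4.6). We may thus assume $\sigma A\log(1/\nu_*)\le\frac12$. Let $\Delta\ne0$ be the integral in (4.6).

Divide $[n/2,n]$ into blocks of $2l$ steps, where $l=\lceil\log^2n\rceil$. Since $\log(a_0/a_n)=O(\log\log n)$, at least $n/(8l)$ blocks have gains varying by a factor of at most $1+n^{-1/2}$.

Consider such a block, with midpoint $k$, and suppose that $U\le2\log n$ at its start. By Lemma 3.1(i), $U_k\le\sqrt{R_k}$ with conditional probability at least $\frac12$. From such a state, Lemma 4.1 provides a possible string of $\lfloor\sigma R_k\rfloor$ events in the $\epsilon$-tube about $z$. Whatever the parameter does, this string has probability at least $\nu_*^{\sigma R_k}\ge n^{-1/2}$.

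Let $B_\rho$ lie in the interior of $G$. Suppose that the string occurs and that $X$ stays in $B_\rho$ during the block. Then the projection is inactive. As in Lemma 4.2, for small $\epsilon$ and large $n$, the increment of $X$ along the string is within $C\rho+|\Delta|/4$ of $\Delta$. The increment is also at most $2\rho$. These statements are incompatible once $(C+2)\rho<|\Delta|/2$.

For such $\rho$, successive conditioning gives

$$P\{X_k\in B_\rho,\ n/2\le k\le n\}\le P\Big\{\max_{k\le n}U_k>2\log n\Big\}+\Big(1-\tfrac12n^{-1/2}\Big)^{n/(8l)}.$$

The first term is $O(1/n)$ and the second tends to zero. So w.p.1 the iterates leave $B_\rho$ infinitely often. □

## 5. EXTENSIONS AND CONSEQUENCES

### 5.1. Censoring the Update

The estimates can be used to compare algorithms. Skipping the update while the noise is very large restores almost all of the speed $1/a_n$, and leaves the limit unchanged.

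**Theorem 5.1.** *Assume A2.1–A2.3 and A2.4(a). Replace $b_n$ in (1.1) by $b_n1_{\{U_n\le h_n\}}$, where*

$$h_n\uparrow\infty,\qquad\sup_nh_{2n}/h_n<\infty,\qquad a_nh_n^p\log n\to0.$$

*Then the conclusions of Theorem 3.1 hold with $1/(a_Nh_N^p)$ in place of $R_N$.*

**Proof.** Lemma 3.2 uses (1.1) only through $|X_{k+1}-X_k|\le a_k|b_k|$, so it still applies. Repeat the proof of Theorem 3.1 with $h=h_{N_T}\le Ch_N$ and $w_k=Ca_k(U_k\wedge h)^p$. The event $\{\max U_k>h\}$ no longer has to be excluded. □

Such thresholds $h_n$ exist whenever $a_n\log n\to0$.

### 5.2. Time Averages in a Network

**Theorem 5.2.** *Let a network with a fixed parameter satisfy A2.5 and A2.6, and let $\mu$ be its invariant law. Let $0\le f(\xi)=g(\xi)+o(|\xi|^p)$, where $g\not\equiv0$ is continuous and homogeneous of degree $p>0$. Put*

$$c_g=\inf\Big\{I(z):z\text{ a fluid path},\ \int_0^\sigma g(q)\,ds=1\Big\}.$$

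*Then $0<c_g<\infty$, and for every initial state and every $y>0$,*

$$\lim_nn^{-1/(1+p)}\log P\Big\{\frac1n\sum_{k<n}f(\xi_k)\ge\mu(f)+y\Big\}=-c_g\,y^{1/(1+p)}.$$

**Proof.** Use Theorem 4.1 with constant gain $1/n$, $T=1$, $x=0$, $b_e=f$ and $G=[0,A]$, where $A>\mu(f)+y$. Then $X_n$ is the time average capped at $A$. The end point of a plan is $A\wedge(\mu(f)+\sum_iy_i)$, where $y_i=\int g(q_i)\,ds$.

Replacing $z$ by $\lambda z(\cdot/\lambda)$ multiplies $I$ by $\lambda$ and $\int g(q)\,ds$ by $\lambda^{1+p}$. Hence the cost of the plan is at least

$$c_g\sum_iy_i^{1/(1+p)}\ge c_g\Big(\sum_iy_i\Big)^{1/(1+p)}.$$

A single path at $\tau=1$ approaches this bound. The end point is continuous for $D$, so the limit follows. The proof of (4.1) gives $c_g>0$, and the remark after (4.6) gives $c_g<\infty$. □

By Example 1, the theorem applies to the average total population of a stable open Jackson network.

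### 5.3. Bounded Updates

When $p=0$ the busy periods are on the time scale of the ODE. The speed is $1/a_N$, as in [1], but the queue remains in the action as a hidden variable.

**Theorem 5.3.** *Assume A2.5, and A2.4 with $\kappa=0$. Let $b_n=g_{e_n}(X_n)$, with each $g_e$ Lipschitz. Start at step $N$ from $X_N\to x$ and a fixed network state. Then the interpolated parameter paths satisfy the large deviation principle in $C[0,T]$ at speed $1/a_N$, with rate function*

$$\phi\mapsto\inf\{I(\phi,z):z\text{ is a fluid path of duration }T\text{ that drives }\phi\text{ from }x\}.$$

**Proof.** Put $R=1/a_N$, and let $\psi_z$ be the solution driven by $z$ from $x$. Treat the whole interval as one window. The window estimate in Lemma 4.2 shows that the parameter path converges to $\psi_z$ whenever $Z^R\to z$. Applied to two fluid paths, the same estimate shows that $z\mapsto\psi_z$ is continuous.

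By (2.3) and Lemma 4.1, the upper and lower exponents of shrinking tubes about $z$ both equal $I(\psi_z,z)$. The interpolated counts lie in the compact set of paths whose derivative is a probability vector. Members of this set that are not fluid paths have infinite exponent. By [18, Theorem 4.1.11], the counts satisfy the large deviation principle with this rate. The contraction principle completes the proof. □

**Example 3.** Freezing the parameter can give a false bound even for bounded updates. Take one queue with arrival probability $\lambda(x)\in(0,\frac12)$, continuous and strictly decreasing on $G=[0,2]$, and service probability $1-\lambda(x)$. Let the events record whether the queue is empty, and put $b_n=1_{\{\xi_n>0\}}$.

Let $\ell(x,v)$ be the relative entropy of the Bernoulli law with mean $(1+v)/2$ with respect to the one with mean $\lambda(x)$. The function $V(\xi)=((1-\lambda)/\lambda)^{\xi/2}$ satisfies $P^xV=e^{-\ell(x,0)}V$ for $\xi>0$. So, for one large $\alpha$ and all $x$, the functional (1.2) computed from a fixed initial state obeys

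$$H(x,\alpha)\le\alpha-\ell(x,0).$$

The frozen action is the time integral of the Legendre transform of $H$. For paths tending uniformly to $\phi(t)=t$ on $[0,1]$, it is therefore asymptotically at least $\int_0^1\ell(t,0)\,dt$.

On the other hand, the queue path $q(t)=\epsilon t(1-t)$ drives $\phi$, at cost

$$\int_0^1\ell(t,0)\,dt+\frac\epsilon2\int_0^1(1-2t)\log\frac{1-\lambda(t)}{\lambda(t)}\,dt+O(\epsilon^2).$$

The second integral is negative, since the logarithm is increasing. So the true rate is strictly smaller than the frozen action. The system builds a backlog while arrivals are frequent, and uses it to stay busy later.

One could instead take the supremum over initial states in (1.2), as the uniformity in [1] requires. Then $H(x,\alpha)=\alpha$ for $\alpha\ge0$, and the differentiability at $\alpha=0$ assumed there fails.

## 6. APPENDIX. PROOF OF LEMMA 4.1

The use of local walks and repeated cycles is due to Dupuis and Ellis [16]; see also [17]. We give a complete proof because we need discrete time, event counts and a varying parameter.

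For a facet $F$, let $\mathcal L_F=Z^d\cap\operatorname{span}F$. The forms have integer coefficients, so $\mathcal L_F$ is a full lattice in $\operatorname{span}F$. The local walk of $F$ is invariant under translations by $\mathcal L_F$. It agrees with the network wherever the forms that do not vanish on $F$ have their signs on $F$ and exceed $K$ in absolute value.

By translation along $F$, the local walk inherits A2.5(iii). Thus, for either process, any two states $\xi,\xi'$ are joined by a *connector*. This is a string of at most $C|\xi-\xi'|$ events, with probability at least $e^{-C|\xi-\xi'|}$ under any parameter values.

Put $\lambda(s)=L(\psi(s),F(q(s)),\dot z(s))$. A Lipschitz function has derivative zero a.e. on its zero set. Applying this to each form shows that $\dot q(s)\in\operatorname{span}F(q(s))$ for a.e. $s$. At a point $s$ under consideration we write $F=F(q(s))$ and $\beta=\dot z(s)$.

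**The upper bound.** Fix $A<\infty$ and $\eta>0$. Let $s$ be a point of differentiability of $z$ and a Lebesgue point of $\lambda\wedge A$. By (2.4) there is $\epsilon_s>0$ such that, for large $n$,

$$P^{\psi(s),F}\{|Z_n-n\beta|\le3\epsilon_sn\}\le e^{-n((\lambda(s)\wedge A)-\eta)}.\tag{6.1}$$

For all small $\Delta$, the interval $[s,s+\Delta]$ has the following properties:

- the forms that are nonzero at $q(s)$ stay nonzero along $q$;
- $\omega(|\psi-\psi(s)|)\le\eta$ on it;
- $|z(s+\Delta)-z(s)-\Delta\beta|\le\epsilon_s\Delta$;
- $\int_s^{s+\Delta}(\lambda\wedge A)\le\Delta((\lambda(s)\wedge A)+\eta)$.

By Vitali's theorem, finitely many disjoint intervals of this kind cover $[0,\sigma]$ except for measure $\eta/A$. Fix them.

Let the tube radius $\epsilon$ be small. On one of these intervals, a path in the tube moves as the local walk, and starts within $C\epsilon R$ of a point of $\mathcal L_F$. Prefix a connector from that point, and translate the point to $0$. The result lies in the event in (6.1), with $n=\Delta R+O(\epsilon R)$.

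By (2.3), the conditional probability of remaining in the tube during the interval is therefore at most

$$\exp\big\{-R\Delta\big((\lambda(s)\wedge A)-2\eta\big)+C_A\epsilon R\big\}.$$

Multiply over the intervals and let $\epsilon\to0$. The resulting exponent is at most $-\int_0^\sigma(\lambda\wedge A)+\eta(1+3\sigma)$. Let $\eta\to0$, and then $A\to\infty$.

**The lower bound.** Assume $I(\psi,z)<\infty$, and fix $\eta>0$. Let $s$ be a point of differentiability of $z$ and a Lebesgue point of $\lambda$, with $\lambda(s)<\infty$ and $\dot q(s)\in\operatorname{span}F$. By (2.4), there are arbitrarily large $n$ such that

$$P^{\psi(s),F}\{|Z_n-n\beta|\le\eta n\}\ge e^{-n(\lambda(s)+\eta)}.$$

The vector $Z_n$ has polynomially many values, so one value in this event has probability at least $e^{-n(\lambda(s)+2\eta)}$. The corresponding position is within $C\eta n$ of $\mathcal L_F$. Append a connector to $\mathcal L_F$.

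We obtain a *cycle*: a set of strings with a common length $n_s$, a common count vector within $C\eta n_s$ of $n_s\beta$, a displacement in $\mathcal L_F$, and total probability at least $e^{-n_s(\lambda(s)+C\eta)}$. By translation invariance, the local walk can repeat the cycle with the same probability.

For all small $\Delta\le\eta$ we have

$$|z(s+\Delta)-z(s)-\Delta\beta|\le\eta\Delta,\qquad\Delta\lambda(s)\le\int_s^{s+\Delta}\lambda+\eta\Delta.$$

For small $\Delta$, also, the forms that are nonzero at $q(s)$ keep their signs within distance $2\Delta\max_e|v_e|$ of $q(s)$. Choose finitely many disjoint intervals $[s,s+\Delta]$ of this kind, covering $[0,\sigma]$ except for measure $\eta$.

For each interval in turn, require the network to follow a connector to a point of $\mathcal L_F$ nearest $Rq(s)$, and then to perform $\lfloor\Delta R/n_s\rfloor$ cycles. For large $R$ it agrees with the local walk during these cycles. The connectors have total length at most $C\eta(1+\sigma)R+o(R)$.

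Throughout the cycles belonging to $s$, the step number and the count vector are therefore within $C\eta(1+\sigma)R$ of $Rs$ and $Rz(s)$. Cut the strings at time $\sigma R$ if they are too long, and let them continue freely if they are too short. For small $\eta$ they all lie in the $\epsilon$-tube about $z$.

During the cycles belonging to $s$, the parameter differs from $\psi(s)$ by an amount that tends to zero with $\eta$, uniformly. By (2.3), the probability of the strings is at least

$$\exp\{-R(I(\psi,z)+o_\eta(1))\}.$$

Let $\eta\to0$. □

## REFERENCES

[1] P. Dupuis and H. J. Kushner, Stochastic approximation and large deviations: general results for w.p.1 convergence, LCDS/CCS Report 87-21, Brown Univ., 1987. Journal version: SIAM J. Control Optim., 27 (1989), 1108–1135.

[2] M. I. Freidlin, The averaging principle and theorems on large deviations, Russian Math. Surveys, 33:5 (1978), 117–176.

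[3] P. Dupuis, Large deviations analysis of some recursive algorithms with state dependent noise, Ann. Probab., 16 (1988), 1509–1536.

[4] H. Hult, A. Lindhe, P. Nyquist and G.-J. Wu, A weak convergence approach to large deviations for stochastic approximations, arXiv:2502.02529, 2025.

[5] A. Benveniste, M. Métivier and P. Priouret, Adaptive Algorithms and Stochastic Approximations, Springer, 1990.

[6] C. Andrieu, É. Moulines and P. Priouret, Stability of stochastic approximation under verifiable conditions, SIAM J. Control Optim., 44 (2005), 283–312.

[7] P. L'Ecuyer and P. W. Glynn, Stochastic optimization by simulation: convergence proofs for the GI/G/1 queue in steady-state, Management Sci., 40 (1994), 1562–1578.

[8] H. J. Kushner and G. G. Yin, Stochastic Approximation and Recursive Algorithms and Applications, 2nd ed., Springer, 2003.

[9] V. Borkar, S. Chen, A. Devraj, I. Kontoyiannis and S. Meyn, The ODE method for asymptotic statistics in stochastic approximation and reinforcement learning, Ann. Appl. Probab., 35 (2025).

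[10] K. R. Duffy and S. P. Meyn, Most likely paths to error when estimating the mean of a reflected random walk, Performance Evaluation, 67 (2010), 1290–1303.

[11] J. Blanchet, P. Glynn and S. Meyn, Large deviations for the empirical mean of an M/M/1 queue, Queueing Systems, 73 (2013), 425–446.

[12] M. Bazhba, J. Blanchet, C.-H. Rhee and B. Zwart, Sample-path large deviations for unbounded additive functionals of the reflected random walk, Math. Oper. Res., 50 (2025).

[13] R. Adamczak and W. Bednorz, Exponential concentration inequalities for additive functionals of Markov chains, ESAIM Probab. Stat., 19 (2015), 440–481.

[14] A. V. Nagaev, Integral limit theorems taking large deviations into account when Cramér's condition does not hold, I, Theory Probab. Appl., 14 (1969), 51–64.

[15] X. Wang and C.-H. Rhee, First-exit time analysis for truncated heavy-tailed dynamical systems, arXiv:2602.07968, 2026.

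[16] P. Dupuis and R. S. Ellis, The large deviation principle for a general class of queueing systems I, Trans. Amer. Math. Soc., 347 (1995), 2689–2751.

[17] I. Ignatiouk-Robert, Large deviations for processes with discontinuous statistics, Ann. Probab., 33 (2005), 1479–1508.

[18] A. Dembo and O. Zeitouni, Large Deviations Techniques and Applications, 2nd ed., Springer, 1998.

[19] G. Fayolle, V. A. Malyshev, M. V. Menshikov and A. F. Sidorenko, Lyapounov functions for Jackson networks, Math. Oper. Res., 18 (1993), 916–927.
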